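# Nested Ball Algorithms and the Subgradient Complexity of Lipschitz Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** We determine, up to logarithmic factors, the dimension-free number of value and subgradient evaluations needed to solve a pseudomonotone equilibrium problem with gap at most $\varepsilon$ on a bounded closed convex subset of a Hilbert space. On the $\tau$-neighbourhood of the feasible set, the bifunction is assumed to be pseudomonotone, convex in its second variable and Lipschitz in each variable. Neither smoothness nor a Lipschitz-type condition is assumed, and projections are not counted. When the diameter and the Lipschitz constant equal one, the number is
$$\min\{\varepsilon^{-4},\ \max\{\varepsilon^{-2},\tau^{-2}\}\}.$$
The upper bound is attained by deterministic algorithms, and the lower bound holds for randomized ones. In particular, if $\tau\ge\varepsilon$ or the feasible set is a ball, a new algorithm needs $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations. Up to the logarithm, this is the cost of nonsmooth convex minimization. The Armijo linesearch algorithm can need order $\varepsilon^{-4}$ iterations on such problems, even in $\mathbb R^3$.

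**Keywords :** equilibrium problem; pseudomonotone bifunction; linesearch rule; subgradient algorithm; oracle complexity.

**2010 Mathematics Subject Classification :** 47J25; 65K15; 90C33; 90C60.

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C\subset\mathcal H$ is nonempty, closed and convex. For a bifunction $f$ with $f(x,x)=0$, the equilibrium problem $\mathrm{EP}(C,f)$, as formulated in [1], asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C.$$
The bifunction is *pseudomonotone* on a set if $f(x,y)\ge0$ implies $f(y,x)\le0$ there. When $C$ is bounded, we measure the error of $x\in C$ by
$$\operatorname{gap}(x):=\sup_{y\in C}\,(-f(x,y)).$$

In 2008, Tran, Dung and Nguyen [2] gave two kinds of algorithms for pseudomonotone problems. Their extragradient algorithm needs the Lipschitz-type condition of Mastroeni [3],
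$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2. \tag{1.1}$$
Their Armijo linesearch algorithm avoids (1.1). It was combined with fixed point iterations by Vuong, Strodiot and Nguyen [4], and applied to split problems by Dinh *et al.* [5]. In 2017, Rattanaseeha, Wangkeeree and Wangkeeree [6] used it for the pseudomonotone part of a split generalized equilibrium problem with two families of strict pseudo-contractions. These works concern asymptotic convergence. They leave open how much it costs to give up (1.1), and whether a linesearch is an efficient way to do so.

On the other hand, rates are known in two special situations. For pseudomonotone variational inequalities, Dang and Lan [7] obtained $O(\varepsilon^{-2/\nu})$ iterations when the operator is Hölder continuous of order $\nu\in(0,1]$. This gives no bound when the subgradients of $f(x,\cdot)$ at $x$ jump. For nonsmooth convex functions, Davis and Drusvyatskiy [8], building on Allen-Zhu [9], found nearly stationary points with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ subgradients. Related schemes for monotone problems appear in [10, 11]. These schemes add strongly monotone terms, an operation that does not preserve pseudomonotonicity.

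In this paper, prompted by [6], we determine the cost of its pseudomonotone part for Lipschitz bifunctions. Let $\operatorname{diam}C\le D$. On the $\tau$-neighbourhood of $C$, where $\tau\ge0$, let $f$ be pseudomonotone, convex in the second variable and $G$-Lipschitz in each variable. Put
$$\kappa:=\frac{GD}{\varepsilon},\qquad \Lambda:=\min\Big\{\kappa^2,\ \max\Big\{\kappa,\frac D\tau\Big\}\Big\}, \tag{1.2}$$
with $D/0=\infty$. Let $N$ be the number of value and subgradient evaluations needed to reach $\operatorname{gap}\le\varepsilon$, in the worst case over $\mathcal H$, $C$ and $f$. We prove that, for large $\kappa$ and absolute constants $c,c'>0$,
$$\frac{c\,\Lambda^2}{\log^2\kappa}\ \le\ N\ \le\ c'\Lambda^2\log^3\kappa. \tag{1.3}$$
Thus the exponent is decided by the behaviour of $f$ in a thin layer around $C$. A layer of width $\varepsilon/G$ makes the problem as easy as nonsmooth convex minimization, up to logarithms. Without a layer, the worst-case cost is squared. To our knowledge, both conclusions are new.

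The faster algorithm restricts the problem to nested balls, which does preserve pseudomonotonicity. It places each ball so that removing that constraint afterwards changes the residual very little. Its inner loop builds a separating hyperplane from several subgradients, in the spirit of Konnov's combined relaxation methods [12]. The lower bound uses the hidden-sign function of Nemirovski and Yudin [13] as a building block.

Our bounds concern $\mathrm{EP}(C,f)$ rather than the whole split problem of [6]. They do not count projections. The lower bound uses sets of very high dimension, and it does not cover methods that receive exact solutions of proximal subproblems at unit cost.

## 2 Preliminaries

We write $B(c,r)$ for a closed ball and $P_K$ for the metric projection onto a nonempty closed convex set $K$. Recall that
$$\|P_K(x)-y\|^2\le\|x-y\|^2-\|x-P_K(x)\|^2,\quad\forall x\in\mathcal H,\ y\in K. \tag{2.1}$$
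For $\tau\ge0$, let $\Delta:=\{x\in\mathcal H:\operatorname{dist}(x,C)\le\tau\}$.

**Assumption I :** The bifunction $f:\Delta\times\Delta\to\mathbb R$ has the following properties.

(A1) $f(x,x)=0$ for all $x\in\Delta$, and $f$ is pseudomonotone on $\Delta$.

(A2) $f(x,\cdot)$ is convex on $\Delta$ for all $x\in\Delta$.

(A3) $f$ is $G$-Lipschitz in each variable on $\Delta\times\Delta$.

For $x,y\in\Delta$, put
$$\partial f(x,y):=\{t\in\mathcal H: f(x,v)\ge f(x,y)+\langle t,v-y\rangle,\ \forall v\in\Delta\}.$$
This set contains a vector of norm at most $G$, because $f(x,\cdot)$ has a convex $G$-Lipschitz extension to $\mathcal H$. A *call* at $(x,y)\in\Delta\times\Delta$ returns $f(x,y)$ and one such vector. A method knows $C$ and the constants, but learns about $f$ only through calls. It must work for every rule by which the subgradient is selected.

The first lemma is a standard existence result; see [14].

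**Lemma 2.1.** *Let Assumption I hold and let $K\subset C$ be nonempty, bounded, closed and convex. Then $\mathrm{EP}(K,f)$ has a solution.*

*Proof.* The sets $F(x)=\{y\in K:f(x,y)\le0\}$, $x\in K$, are weakly compact. If $y=\sum_i\lambda_ix_i$ is a convex combination, then $0\le\sum_i\lambda_if(y,x_i)$. Hence $f(y,x_i)\ge0$ for some $i$, and $y\in F(x_i)$ by (A1). By Fan's KKM lemma [15], the sets $F(x)$ have a common point $p$.

For $y\in K$ and $x_t=(1-t)p+ty$ with $0<t<1$,
$$0\le(1-t)f(x_t,p)+tf(x_t,y)\le tf(x_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(p,y)\ge0$. $\square$

The next lemma is the only place where the layer around $C$ is used. It is a bifunction version of an estimate familiar from normalized subgradient methods in convex and quasiconvex minimization [16, 17].

**Lemma 2.2.** *Let Assumption I hold, let $z,p\in C$ and $t\in\partial f(z,z)$. Put $d=t/\|t\|$, with $d=0$ if $t=0$. If $0\le h\le\tau$ and $\langle d,z-p\rangle\le h$, then $f(p,z)\le Gh$.*

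*Proof.* The point $p'=p+hd$ lies in $\Delta$, and $f(z,p')\ge\langle t,p'-z\rangle\ge0$. So $f(p',z)\le0$ by (A1), and (A3) gives the claim. $\square$

The last lemma measures the effect of removing a ball constraint.

**Lemma 2.3.** *Let $\varphi$ be convex on a convex set $K$, let $r>0$, and let $p\in K\cap B(c,r)$ with $\varphi(p)=0$. Let $s,\zeta\ge0$ and $0<\beta\le\frac12$. Suppose that*

*(a) $\varphi(y)\ge-s\|y-p\|$ for all $y\in K\cap B(c,r)$;*

*(b) $\varphi(z)\le\zeta r$ for some $z\in K\cap B(c,\beta r)$.*

*Then*
$$\varphi(y)\ge-\sqrt{s^2+4(\beta s+\zeta)^2}\;\|y-p\|,\quad\forall y\in K.$$

*Proof.* If $\|p-c\|<r$, convexity extends (a) to all of $K$. So assume that $\nu=(p-c)/r$ is a unit vector. Fix $y\in K$ and write
$$y-p=a\nu+v,\qquad (z-p)/r=-q\nu+e,\qquad v,e\perp\nu.$$
By (b), $q\ge1-\beta\ge\frac12$ and $\|e\|\le\beta$.

For $\lambda>\max\{a,0\}/q$, the vector $d_\lambda=(y-p)+\lambda(z-p)/r$ satisfies $\langle\nu,d_\lambda\rangle<0$. Hence, for small $t>0$, the point $p+td_\lambda$ lies in $B(c,r)$ and is a convex combination of $p$, $y$ and $z$. Therefore
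$$-st\|d_\lambda\|\le\varphi(p+td_\lambda)\le t\varphi(y)+t\lambda\zeta.$$
Divide by $t$ and let $\lambda\downarrow\max\{a,0\}/q$.

If $a\le0$, we get $-\varphi(y)\le s\|y-p\|$. If $a>0$, then in the limit $\lambda\le2a$ and $d_\lambda=v+\lambda e$, so
$$-\varphi(y)\le s\|v\|+2a(\beta s+\zeta).$$
Since $\|v\|^2+a^2=\|y-p\|^2$, the Cauchy–Schwarz inequality completes the proof. $\square$

## 3 Main Results

### 3.1 An Averaged Cut Algorithm

**Algorithm I : Initialization.** Take a closed convex set $K\subset C$, a point $c\in K$, a radius $b>0$ and an integer $M\ge1$. A *round* consists of the following steps.

**Step I :** Put $z^1=c$. For $i=1,\dots,M$, obtain $t^i\in\partial f(z^i,z^i)$ by one call, and set
$$d^i=\frac{t^i}{\|t^i\|},\qquad z^{i+1}=P_{K\cap B(c,b)}\Big(z^i-\frac b{\sqrt M}\,d^i\Big),$$
with $d^i=0$ if $t^i=0$.

**Step II :** Define
$$\ell(x)=\frac1M\sum_{i=1}^M\langle d^i,z^i-x\rangle,\qquad c^+=P_{K\cap\{\ell\ge0\}}(c).$$

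**Step III :** If $\|c^+-c\|\le b/2$, return $c$. Otherwise replace $c$ by $c^+$ and begin a new round.

**Lemma 3.1.** *Let Assumption I hold, and suppose that $\mathrm{EP}(K,f)$ has a solution within distance $R>0$ of the initial point. Then Algorithm I is well defined and stops after at most $\lceil4R^2/b^2\rceil$ rounds. The returned point $c$ and the points $z^i\in K\cap B(c,b)$ of the last round satisfy*
$$\min_{1\le i\le M}\langle d^i,z^i-x\rangle\le\frac{2\|x-c\|+b}{\sqrt M},\quad\forall x\in K. \tag{3.1}$$

*Proof.* Let $x^*$ be that solution. By (A1),
$$\langle t^i,x^*-z^i\rangle\le f(z^i,x^*)\le0.$$
So $\ell(x^*)\ge0$ in every round, and $c^+$ exists. By (2.1), each round that does not stop decreases $\|c-x^*\|^2$ by more than $b^2/4$. This bounds the number of rounds.

Now consider the last round. For $x\in K\cap B(c,b)$,
$$\|z^{i+1}-x\|^2\le\|z^i-x\|^2-\frac{2b}{\sqrt M}\langle d^i,z^i-x\rangle+\frac{b^2}M.$$
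Summing over $i$ gives $\ell(x)\le b/\sqrt M$. In particular, this bound holds on $K\cap B(c^+,b/2)$.

If $x\in K$ and $\|x-c^+\|>b/2$, put $\lambda=b/(2\|x-c^+\|)$. Since $\ell$ is affine and $\ell(c^+)\ge0$,
$$\lambda\ell(x)\le\ell\big((1-\lambda)c^++\lambda x\big)\le b/\sqrt M.$$
Hence, for every $x\in K$,
$$\sqrt M\,\ell(x)\le\max\{b,\,2\|x-c^+\|\}\le2\|x-c\|+b.$$
As $\ell(x)$ is the average of the numbers on the left of (3.1), the result follows. $\square$

This already gives a bound that needs no layer.

**Theorem 3.2.** *Let Assumption I hold with $\tau\ge0$, let $\operatorname{diam}C\le D$ and $\kappa=GD/\varepsilon\ge1$. With $K=C$, $b=\varepsilon/(2G)$ and $M=\lceil36\kappa^2\rceil$, Algorithm I returns a point with gap at most $\varepsilon$ after at most $\lceil16\kappa^2\rceil\lceil36\kappa^2\rceil$ calls.*

*Proof.* The count follows from Lemmas 2.1 and 3.1 with $R=D$. Let $y\in C$. By (3.1), some $i$ satisfies
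$$\langle d^i,z^i-y\rangle\le3D/\sqrt M\le\varepsilon/(2G).$$
Since $\|t^i\|\le G$,
$$f(c,y)\ge f(z^i,y)-Gb\ge-\|t^i\|\langle d^i,z^i-y\rangle-Gb\ge-\varepsilon.\qquad\square$$

### 3.2 A Nested Ball Algorithm

**Algorithm II : Initialization.** Take $x^0\in C_0=C$, a number $R>0$ and integers $L,M\ge1$. Put $r_k=2^{-k}R$ and $\beta=1/(4\sqrt L)$. For $k=1,\dots,L$, perform the following steps.

**Step I :** Run Algorithm I on $K=C_{k-1}$, starting from $x^{k-1}$, with parameters $b=\beta r_k$ and $M$. Let $x^k$ be the returned point.

**Step II :** Set $C_k=C_{k-1}\cap B(x^k,r_k)$.

The output is $x^L$.

The algorithm uses only the directions of subgradients. Each projection is onto the intersection of $C$ with at most $L$ balls or half-spaces. We can now prove the main upper bound.

**Theorem 3.3.** *Let Assumption I hold with $\tau>0$, and suppose that $\mathrm{EP}(C,f)$ has a solution within distance $R$ of $x^0$. Let $\sqrt M\ge3R/(2\tau)$. Then Algorithm II makes at most $256L^2M$ calls, and there is $p\in C$ such that $\|x^L-p\|\le2^{-L}R$ and*
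$$f(p,y)\ge-12\,G\sqrt{L/M}\;\|y-p\|,\quad\forall y\in C. \tag{3.2}$$

*Proof.* For each $k$, the problem $\mathrm{EP}(C_{k-1},f)$ has a solution within distance $r_{k-1}$ of $x^{k-1}$. For $k=1$ this is assumed. For $k\ge2$ it follows from Lemma 2.1, since
$$x^{k-1}\in C_{k-1}\subset B(x^{k-1},r_{k-1}).$$
By Lemma 3.1, stage $k$ has at most $4r_{k-1}^2/(\beta r_k)^2=256L$ rounds. This proves the bound on the number of calls.

Let $p$ solve $\mathrm{EP}(C_L,f)$. Then $p\in C_k$ for all $k$, and $\|x^L-p\|\le r_L$. Let $s_k$ be the least $s\ge0$ such that
$$f(p,y)\ge-s\|y-p\|,\quad\forall y\in C_k.$$
Thus $s_L=0$, and we must estimate $s_0$.

Fix $k\in\{1,\dots,L\}$ and apply (3.1) to stage $k$ with $x=p$. It gives a point $z\in C_{k-1}\cap B(x^k,\beta r_k)$ whose normalized subgradient $d$ satisfies
$$\langle d,z-p\rangle\le\frac{3r_k}{\sqrt M}\le\tau.$$
By Lemma 2.2,
$$f(p,z)\le\zeta r_k,\qquad\text{where }\zeta:=3G/\sqrt M.$$

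Now apply Lemma 2.3 to $\varphi=f(p,\cdot)$, the set $C_{k-1}$ and the ball $B(x^k,r_k)$. We obtain
$$s_{k-1}^2\le s_k^2+4(\beta s_k+\zeta)^2\le\Big(1+\frac1{2L}\Big)s_k^2+8\zeta^2.$$
Since $s_L=0$ and $(1+\frac1{2L})^L<2$, it follows that $s_0^2\le16L\zeta^2$. This is (3.2). $\square$

The set $C$ may be unbounded in Theorem 3.3. The centres of the first stage stay in $B(x^0,2R)$, so the proof uses (A3) only on $\Delta\cap B(x^0,4R)$.

**Corollary 3.4.** *Let Assumption I hold with $\tau>0$, let $\operatorname{diam}C\le D$ and $\kappa=GD/\varepsilon\ge2$. Then Algorithm II finds a point with gap at most $\varepsilon$ using*
$$O\big(\kappa^2\log^3\kappa+(D/\tau)^2\log^2\kappa\big)$$
*calls. The implied constant is absolute.*

*Proof.* A solution exists by Lemma 2.1. Take
$$R=D,\qquad L=\lceil\log_2(2\kappa)\rceil,\qquad M=\Big\lceil\max\Big\{576L\kappa^2,\frac{9D^2}{4\tau^2}\Big\}\Big\rceil.$$
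For $y\in C$, Theorem 3.3 and (A3) give
$$f(x^L,y)\ge f(p,y)-2^{-L}GD\ge-12GD\sqrt{L/M}-2^{-L}GD\ge-\varepsilon.\qquad\square$$

In [6], pseudomonotonicity is assumed on $C$ alone. If $C$ has an interior point, the layer can be found inside $C$.

**Corollary 3.5.** *Let Assumption I hold with $\tau=0$. Suppose that $\operatorname{diam}C\le D$, that $C$ contains a ball $B(q,a)$ with $a>0$, and that $\kappa\ge2$. Then*
$$O\big(\kappa^2\log^3\kappa+(D/a)^2\kappa^2\log^2\kappa\big)$$
*calls suffice to find a point with gap at most $\varepsilon$.*

*Proof.* Put $\lambda=1/(2\kappa)$ and $C'=(1-\lambda)C+\lambda q$. The $\lambda a$-neighbourhood of $C'$ lies in $C$. Apply Corollary 3.4 to $C'$ with accuracy $\varepsilon/2$. Every point of $C$ is within $\lambda D$ of $C'$, so passing from $C'$ to $C$ increases the gap by at most $\lambda GD=\varepsilon/2$. $\square$

### 3.3 A Matching Lower Bound

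We now show that the dependence on both $\varepsilon$ and $\tau$ is necessary.

**Theorem 3.6.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $G,D,\varepsilon>0$ and $\tau\ge0$, with $\kappa\ge\kappa_0$, and let $\Lambda$ be as in (1.2). Then there is a finite-dimensional compact convex set $C$ with $\operatorname{diam}C\le D$ for which the following holds. If a randomized method makes at most $N$ calls and, for every $f$ satisfying Assumption I, returns a point of $C$ with gap at most $\varepsilon$ with probability at least $2/3$, then*
$$N\ge c\,\Lambda^2/\log^2\kappa.$$

*Proof.* By scaling, assume $G=D=1$. We distinguish two cases.

**Case I.** $\tau\le75\varepsilon$. Put
$$T=\frac1{6000\varepsilon},\qquad n=\Big\lfloor\frac{T^2}{25\log^2T}\Big\rfloor,\qquad m=\big\lfloor\min\{T^2,(80T\tau)^{-2}\}\big\rfloor,$$
where $(80T\tau)^{-2}=\infty$ if $\tau=0$. For large $\kappa$ we have $n,m\ge1$, and $nm$ is at least an absolute constant times $\Lambda^2/\log^2\kappa$. We construct $n$ blocks, each hiding $m$ signs, which must be uncovered in order.

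*The feasible set.* Let $\Sigma=\{-1,1\}^m$. In $E=\mathbb R^\Sigma\times\mathbb R\times\mathbb R^m$, consider the cone
$$K=\Big\{(p,\mu,w):\ p\ge0,\quad \mu=\sum_{\sigma\in\Sigma}p_\sigma,\quad w=\frac1{\sqrt m}\sum_{\sigma\in\Sigma}p_\sigma\sigma\Big\}.$$
Write $x\in E^n$ as $(x_1,\dots,x_n)$, with $x_i=(p_i,\mu_i,w_i)$, and set
$$\widehat C=\Big\{x\in K^n:\sum_i\mu_i^2\le T^2\Big\}.$$
Every point of $\widehat C$ has norm at most $\sqrt3\,T$. Let $\widehat\Delta$ be the closed neighbourhood of $\widehat C$ of radius $1/(20\sqrt m)$. Its points have norm at most $2T$.

*The block functions.* Fix $\xi=(\xi_1,\dots,\xi_n)\in\Sigma^n$. For $i\le n$ and $j\le m$, define
$$V_i(x)=4p_{i,\xi_i}-3\mu_i-1,\qquad U_{ij}(x)=8\sqrt m\,\xi_{ij}w_{ij}-4\mu_i-3,$$
$$\alpha_i(x)=\min\{U_{i1}(x),\dots,U_{im}(x),V_i(x)\}.$$
Put $\alpha_{n+1}=0$ and $\alpha=(\alpha_1,\dots,\alpha_{n+1})$. For $i\le n$, the function $\alpha_i$ is concave and $9\sqrt m$-Lipschitz, and depends only on $x_i$. The function $V_i$ is $5$-Lipschitz.

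On $\widehat C$ we have $\sqrt m\,\xi_{ij}w_{ij}\ge2p_{i,\xi_i}-\mu_i$. Hence
$$U_{ij}-4V_i=8\big(\sqrt m\,\xi_{ij}w_{ij}-2p_{i,\xi_i}+\mu_i\big)+1\ge1\quad\text{on }\widehat C.$$
This affine function is $20\sqrt m$-Lipschitz, so it is nonnegative on $\widehat\Delta$. Thus $\min\{V_i,4V_i\}\le\alpha_i\le V_i$ there. Writing $a^+=\max\{a,0\}$, we obtain
$$\alpha_i^+=V_i^+,\qquad\|\alpha(x)\|\le20\|x\|+4\sqrt n\le44T\qquad\text{on }\widehat\Delta. \tag{3.3}$$
On $\widehat\Delta$ we also have $\mu_i\ge-1/20$ and $p_{i,\xi_i}\ge-1/20$. Therefore
$$\xi_{ij}w_{ij}\le0\quad\Longrightarrow\quad U_{ij}(x)\le-4\mu_i-3<\min\{V_i(x),0\}. \tag{3.4}$$

*The bifunction.* Let $S_0=0$. For $1\le i\le n+1$, put
$$S_i=\sum_{l\le i}e^{-\alpha_l},\qquad\lambda_i=\min\{1,S_i\}-\min\{1,S_{i-1}\}.$$
Then $\lambda(x)$ is a probability vector. Define $\nu=\lambda/\|\lambda\|$ and
$$\widehat f(x,y)=\langle\nu(x),\,\alpha(x)-\alpha(y)\rangle.$$
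We have $\widehat f(x,x)=0$, and $\widehat f(x,\cdot)$ is convex and $9\sqrt m$-Lipschitz.

*Pseudomonotonicity.* We can write $\lambda_i(x)=s_i(x)e^{-\alpha_i(x)}$, where $s(x)$ has the form $(1,\dots,1,s,0,\dots,0)$ with $0<s\le1$. Any two vectors of this form are comparable coordinatewise. By Jensen's inequality,
$$\exp\langle\lambda(x),\alpha(x)-\alpha(y)\rangle\le\sum_is_i(x)e^{-\alpha_i(y)}=1+\sum_i\big(s_i(x)-s_i(y)\big)e^{-\alpha_i(y)}.$$
If $\widehat f(x,y)\ge0$, this forces $s(x)\ge s(y)$. The same inequality with $x$ and $y$ exchanged then gives $\widehat f(y,x)\le0$.

*Lipschitz continuity in the first variable.* Regard $\lambda$ as a locally Lipschitz function of $(\alpha_1,\dots,\alpha_n)\in\mathbb R^n$. At almost every point there is an $i$ with $S_{i-1}<1<S_i$. Near such a point,
$$\lambda_l=e^{-\alpha_l}\ \ (l<i),\qquad\lambda_i=1-\sum_{l<i}\lambda_l,\qquad\lambda_l=0\ \ (l>i).$$
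The derivative of $\lambda$ in a direction $h$ has squared norm
$$\sum_{l<i}\lambda_l^2h_l^2+\Big(\sum_{l<i}\lambda_lh_l\Big)^2\le2\|\lambda\|^2\|h\|^2.$$
Hence $\nu$ is a $\sqrt2$-Lipschitz function of $\alpha$.

Replacing every $\alpha_i$ by $\alpha_i^+$ changes none of the numbers $\min\{1,S_i\}$. By (3.3), $\nu$ is therefore a $5\sqrt2$-Lipschitz function of $x\in\widehat\Delta$. Consequently, for $y\in\widehat\Delta$, the function $\widehat f(\cdot,y)$ is Lipschitz on $\widehat\Delta$ with constant at most
$$5\sqrt2\cdot88T+9\sqrt m\le750T.$$
Now set
$$C=\frac1{4T}\widehat C,\qquad f(x,y)=\frac{\widehat f(4Tx,4Ty)}{3000T^2}.$$
Then $\operatorname{diam}C\le1$. Since $4T\tau\le1/(20\sqrt m)$, Assumption I holds with $G=1$. We continue to work with $\widehat f$.

*The gap.* Suppose that $x\in\widehat C$ and $\alpha_i(x)<0$ for some $i\le n$. Then $\lambda_{n+1}(x)=0$. As $\lambda_l\le e^{-\alpha_l}$ and $\|\lambda\|\ge n^{-1/2}$,
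$$\langle\nu(x),\alpha(x)\rangle\le\sqrt n\sum_{\lambda_l>0}\lambda_l\log\frac1{\lambda_l}\le\sqrt n\log n.$$
Define $y\in\widehat C$ by
$$y_l=T\nu_l(x)\,\big(e_{\xi_l},\,1,\,\xi_l/\sqrt m\big),\qquad l\le n,$$
where $e_\sigma$ denotes a unit coordinate vector of $\mathbb R^\Sigma$. Then $\alpha_l(y)\ge T\nu_l(x)-3$. The choice of $n$ gives
$$\widehat f(x,y)\le-T+\sqrt n\,(3+\log n)\le-\tfrac35T.$$
Thus the point $x/(4T)$ has gap at least $1/(5000T)>\varepsilon$.

*Counting calls.* Choose $\xi$ uniformly at random. At $(x,y)$, let the oracle return the subgradient $-\sum_{i\le n}\nu_i(x)g_i$. Here $g_i$ is the gradient of the first function in the list $U_{i1},\dots,U_{im},V_i$ that attains $\alpha_i(y)$. After rescaling, this vector has norm at most $1$.

We expose the signs gradually. A *scan* at a point $x\in\widehat\Delta$ runs through the signs not yet exposed, in increasing order of $i$. Within a block it proceeds in decreasing order of $|w_{ij}|$, breaking ties by increasing $j$. It stops as soon as it exposes a sign with $\xi_{ij}w_{ij}\le0$. If this never happens, it exposes all the signs.

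Suppose that a scan stops at $(i,j)$. All blocks before $i$ are then fully exposed. Every unexposed index $j'$ of block $i$ satisfies
$$\xi_{ij'}w_{ij'}\ge-|w_{ij}|=\xi_{ij}w_{ij},$$
and equality implies $j'>j$. By (3.4), the exposed signs therefore determine $\alpha_1(x),\dots,\alpha_i(x)$ and the selected gradients of these functions at $x$. Moreover, $\alpha_i(x)<0$. Hence $\nu(x)$ is determined as well, and its coordinates after the $i$th vanish.

For each call at $(x,y)$, scan first at $x$ and then at $y$. The second scan cannot stop in an earlier block than the first. So the answer to the call is determined by the exposed signs. Finally, scan at the output point.

Conditionally on the exposed signs and the method's random choices, the remaining signs are independent and uniform. Each exposure thus stops the current scan with probability at least $1/2$. There are at most $2N+1$ scans, so the expected number of exposed signs is at most $4N+2$.

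Unless all $nm$ signs are exposed, the final scan stops, and then the output has gap greater than $\varepsilon$. Markov's inequality gives
$$\frac23\le\frac{4N+2}{nm},$$
which proves the assertion in this case.

**Case II.** $\tau>75\varepsilon$. Here $\Lambda=\kappa$, and the classical example of [13] suffices. Let $m=\lfloor1/(9\varepsilon^2)\rfloor$ and $C=B(0,\frac12)\subset\mathbb R^m$. For uniformly random $\xi\in\{-1,1\}^m$, put
$$f(x,y)=\min_j\xi_jx_j-\min_j\xi_jy_j.$$
Assumption I holds for every $\tau$. If $\xi_jx_j\le0$ for some $j$, then
$$\operatorname{gap}(x)\ge\frac1{2\sqrt m}>\varepsilon.$$
The same scans, with a single block, give $4N+2\ge2m/3$. $\square$

**Corollary 3.7.** *Under Assumption I, with $\operatorname{diam}C\le D$ and $\kappa$ sufficiently large, the dimension-free worst-case number of calls satisfies (1.3). This holds both for deterministic methods and for randomized methods with success probability $2/3$.*

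*Proof.* The upper bound is the better of Theorem 3.2 and Corollary 3.4. The lower bound is Theorem 3.6. $\square$

### 3.4 A Comparison with the Linesearch Algorithm

Fix $\eta,\theta\in(0,1)$, $0<\rho'\le\rho''$ and $0<\gamma'\le\gamma''<2$. Let $\rho_k\in[\rho',\rho'']$ and $\gamma_k\in[\gamma',\gamma'']$. When the fixed point conditions and the second equilibrium problem are trivial, Algorithm I of [6] reduces to the linesearch algorithm of [2]:
$$\begin{cases}
y^k=\operatorname{argmin}\big\{f(x^k,y)+\frac1{2\rho_k}\|y-x^k\|^2:\ y\in C\big\},\\[2pt]
z^k=x^k+\eta^{m_k}(y^k-x^k),\qquad t^k\in\partial f(z^k,x^k),\\[2pt]
x^{k+1}=P_C\big(x^k-\gamma_kf(z^k,x^k)\,t^k/\|t^k\|^2\big).
\end{cases} \tag{3.5}$$
Here $m_k$ is the least positive integer for which
$$f(z^k,x^k)-f(z^k,y^k)\ge\frac\theta{2\rho_k}\|x^k-y^k\|^2.$$
The next result shows that this iteration does not attain the rate of Corollary 3.4.

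**Proposition 3.8.** *Let $C$ be the unit ball of $\mathbb R^3$. There is $c>0$, depending only on the fixed parameters, with the following property. For every sufficiently small $\varepsilon$, there are a monotone bifunction satisfying Assumption I with $\tau=1$ and $G=2$, a starting point, and a subgradient selection such that (3.5) gives $\operatorname{gap}(x^k)>\varepsilon$ for all $k\le c\,\varepsilon^{-4}$.*

*Proof.* We may assume $\gamma''\ge1$. Put
$$a=5\varepsilon,\qquad W=\frac{\gamma''\rho''a^2}{2-\gamma''},\qquad q=2W\rho''a^2.$$
Take $\varepsilon$ so small that $a\le\frac12$, $\rho''a\le1$, $W\le\rho'$ and $q<1$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle. For $x=(u,w)$ and $y=(u',w')$ in $\mathbb R^2\times\mathbb R$, define
$$f(x,y)=a\langle Ju,u'\rangle+|w'|-|w|.$$
Then $f(x,y)+f(y,x)=0$, Assumption I holds, and $\operatorname{gap}(x)\ge a\|u\|$. Start with $\|u^0\|=\frac12$ and $w^0=0$. Select the subgradient $1$ of $|\cdot|$ at $0$.

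Suppose that $x=x^k$ satisfies $\|x\|\le\frac12$, $u\ne0$ and $|w|\le W$. Omitting the index $k$, we have $y=(u-\rho aJu,\,0)$. For $z=x+\eta(y-x)$,
$$f(z,x)-f(z,y)=\rho a^2\|u\|^2+|w|\ge\|x-y\|^2/\rho.$$
So $m_k=1$, and
$$f(z,x)=\eta\big(\rho a^2\|u\|^2+|w|\big),\qquad t=\big(aJu+\eta\rho a^2u,\ \pm1\big).$$
The step size $s=\gamma f(z,x)/\|t\|^2$ is therefore at most $\gamma''(\rho''a^2+|w|)$.

Since $\langle t,x\rangle\ge f(z,x)$ and $\gamma<2$, we have $\|x-st\|\le\|x\|$. Thus the projection is inactive, and
$$|w^{k+1}|=\big||w|-s\big|\le\max\{W,\ \gamma''\rho''a^2+(\gamma''-1)W\}=W.$$
It follows that $s\le2W$. Hence
$$\|u^{k+1}\|=\|(1-s\eta\rho a^2)u-saJu\|\ge(1-q)\|u\|.$$

By induction, $\|u^k\|\ge\frac12(1-q)^k\ge\frac14$ for $k\le1/(2q)$. For these $k$ we have $\operatorname{gap}(x^k)\ge a/4>\varepsilon$. Finally, $q$ is a constant multiple of $\varepsilon^4$. $\square$
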